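# The Price of an Appointment: Near-Optimal Advance Scheduling with Perishable Resources

Claude

*Autonomous unpublished manuscript*

**Problem definition:** Customers of different urgency arrive at random. Each must at once be given an irrevocable appointment with a recurring, perishable resource. We ask how well this can be done, and what it costs to fix the date on arrival.

**Academic / Practical Relevance:** The state of this problem is the whole calendar. An optimal policy is known when only one class of patients can wait. With several such classes, we know of no earlier approximation guarantee for the waiting cost.

**Methodology:** One inequality linking waiting to perished slots bounds every booking policy. We match it with policies that divide the calendar into fixed lanes.

**Results:** For one resource, we determine the optimal waiting cost up to a universal constant, for any number of classes, any capacity and any load $\rho<1$. An explicit policy attains it. Appointments cost $\Theta(\ln\frac{e}{1-\rho})$ times as much as a waiting list in the worst case. For a matching network with volume $\gamma$ per period, the optimal policy generically loses $(a\Phi+o(1))\ln\gamma$ per period against the static bound. Here $a$ is the delay coefficient and $\Phi$ is the value of an explicit convex program. A policy that must learn the rewards attains the same constant in the long run.

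**Managerial Implications:** A nearly full clinic that promises dates cannot keep waits short even for its most urgent patients. Fixed slot templates with a simple override come close to the best possible trade-off.

**Key words:** Advance scheduling, Online matching, Approximation algorithms, Regret analysis

## 1. Introduction

A healthcare platform must tell each patient which physician she will see and when. If it leaves early slots open for urgent patients who do not come, the slots perish. If it fills them, urgent patients who do come must wait.

Pan, Song, Zhao, and Truong (2020) model such a platform with recurring perishable resources, Poisson arrivals, unknown matching rewards and a linear delay term. They aim to compete with the optimal dynamic policy. Because that policy is intractable, they replace it with a static linear program, and their regret bound is polynomial in the volume. This leaves open what the optimal dynamic policy earns and whether a simple rule comes close to it. The question is open even for one physician and known costs, once patients differ in urgency.

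We give two answers. The first concerns one resource with $c$ slots per cycle and load $\rho$, and it is not asymptotic. Consider the most urgent patients, who together demand a fraction $\sigma$ of capacity. Up to universal constants, the least possible mean number of them in the system is

$$
\sigma\Big(c+\frac1{1-\sigma}\Big)\ \text{ on a waiting list},\qquad
\sigma\Big(c+\frac1{1-\sigma}\ln\frac{e(1-\sigma)}{1-\rho}\Big)\ \text{ with appointments}.
$$

One policy achieves the second bound for all $\sigma$ simultaneously. It is therefore a constant-factor approximation for all linear waiting costs with the same ranking.

The second answer concerns any fixed network of patient types and physicians, with rewards and rejections. We compute the exact leading term of the optimal loss at high volume, and we attain it while learning the rewards.

Both results assume recurrent Poisson arrivals and linear delay costs. The constants in the first are large and not optimized. The error terms in the second depend on the network.

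## 2. Literature review

### 2.1. Advance Scheduling

Patrick, Puterman, and Queyranne (2008) formulate multi-priority booking and derive a policy by approximate dynamic programming. Truong (2015) solves a model with one same-day class and one class that can wait, and shows that advance commitment is free there. We show that with hard capacity and two classes that can wait, commitment can raise the cost by an unbounded factor. Eden, Feldman, Fiat, and Taub (2018) study immediate commitment for adversarial, strategic jobs of unequal length.

### 2.2. Online Matching

Wang, Truong, and Bank (2018) and Stein, Truong, and Wang (2020) prove competitive ratios for advance reservations. These ratios concern total reward and give no multiplicative guarantee on waiting cost.

Pan et al. (2020) state a regret bound of order $(T\gamma)^{2/3}$ over $T$ periods, and a lower bound of order $\sqrt\gamma$ per period against the static program. In their scaling, all $\gamma c_j$ slots of resource $j$ in a period expire together. We spread the same volume over $\gamma$ sessions, as in a calendar of successive appointment times. Our logarithmic bound therefore does not contradict their lower bound.

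### 2.3. Queueing Control

Logarithmic safety stocks are familiar in parallel-server systems (Bell and Williams 2001) and in utility–delay trade-offs (Neely 2006). Spencer, Sudan, and Xu (2014) find an exact logarithmic constant for admission to one queue.

The closest method is that of Banerjee, Kanoria, and Qian (2018). They show that a scaled MaxWeight rule attains the best large-deviations exponent in a closed network, and that this exponent is governed by subsets of locations. Our subset constraints and our override adapt that idea. None of these models fixes a service date on arrival, and all have a vector of queue lengths as their state. We show that a whole calendar can be replaced by such a vector at no leading-order loss.

Our single-resource policy uses geometrically shrinking levels backed by small reserves. Both devices are familiar from hashing (Broder and Karlin 1990; Kirsch, Mitzenmacher, and Wieder 2009).

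## 3. Problem formulation

### 3.1. Model

Time is divided into cycles, and *time $k$* is the end of cycle $k$. Resource $j\in\{1,\dots,J\}$ offers an integer number $c_j\ge1$ of slots in each cycle. They are served, or perish, at the end of that cycle.

Customers of types $i\in\{1,\dots,I\}$ arrive in independent Poisson processes. The rates may vary within a cycle but repeat across cycles, with known means $\lambda_i>0$ per cycle. Type $i$ has a known urgency weight $h_i>0$. Compatible pairs $(i,j)$ are called *edges*.

A customer booked in cycle $k$ receives, on arrival and irrevocably, a free compatible slot in some cycle $k+d$. We call $d\ge0$ her *delay*. The calendar starts empty. A *booking policy* may be randomized and may use the whole past. The history at time $k$ is $\mathcal H_k$.

For a horizon of $K$ cycles and a process $Z_k$, write $\bar Z=K^{-1}\sum_{k=0}^{K-1}EZ_k$. Let $B_{ij}(k)$ count the customers booked on edge $(i,j)$ by time $k$ for a later cycle. Let $\bar x_{ij}$ be the expected number served on that edge in the first $K$ cycles, divided by $K$. For a vector $q$ and a set $F$, write $q(F)=\sum_{e\in F}q_e$. A Poisson variable with mean $\nu$ is written $P_\nu$.

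### 3.2. Waiting cost

In the **priority problem** there is one resource, with capacity $c$. Every customer must be booked, the calendar is unbounded, and a customer costs $h_i(d+1)$. Order the types so that $h_1\ge\dots\ge h_I$, and put $h_{I+1}=0$. Define

$$\sigma_i=(\lambda_1+\dots+\lambda_i)/c,\qquad \rho=\sigma_I=1-\epsilon<1 .$$

Let $B_{\le i}$ be the backlog of types $1,\dots,i$. The long-run cost of a policy is

$$\limsup_{K\to\infty}\ \sum_{i=1}^I(h_i-h_{i+1})\,(c\sigma_i+\bar B_{\le i}).\tag{1}$$

A *waiting list* may instead choose whom to serve at the end of each cycle. Strict priority minimizes every $B_{\le i}(k)$ on every sample path, so it is optimal even in hindsight.

**Lemma 1.** *Let $Y_0=0$ and $Y_{k+1}=(Y_k+N_{k+1}-c)^+$, where the $N_k$ are independent copies of $P_{\sigma c}$ and $\sigma<1$. Then $EY_k$ increases to a limit in $[\frac{\sigma}{2(1-\sigma)}-\frac{c\sigma}2,\ \frac{\sigma}{2(1-\sigma)}]$.*

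*Proof.* This Lindley process increases in distribution to a stationary law with finite moments. Let $y\in[0,c]$ be the unused capacity in a stationary cycle, and let $\delta=1-\sigma$. Equating first and second moments across a cycle gives $Ey=\delta c$ and $2\delta c\,EY=\sigma c+\delta^2c^2-Ey^2$. Now use $\delta^2c^2\le Ey^2\le\delta c^2$. □

Under the optimal waiting list, the limit of $c\sigma_i+\bar B_{\le i}$ thus lies between $\frac12f_0(\sigma_i)$ and $f_0(\sigma_i)$, where

$$f_0(\sigma)=\sigma\Big(c+\frac1{1-\sigma}\Big).$$

### 3.3. Regret

In the **matching problem**, customers may be rejected. A *period* consists of $\gamma$ cycles, and the horizon has $K=\gamma T$ cycles with $T\ge1$. Appointments must fall within the horizon and within a booking window of $W>0$ periods.

A booking earns $r_{ij}-a h_i d/\gamma$ plus independent centered normal noise of fixed variance. This reward is observed no later than the service time. The matrix $r$ and the scalar $a>0$ are unknown. Bilinear $r$ and $h_i\equiv1$ give the reward function of Pan et al. (2020).

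Let $V^\pi$ be the expected reward of policy $\pi$. Let $V^*$ be the best value of a booking policy that knows $r$ and $a$. The regret of $\pi$ is $V^*-V^\pi$.

The static program for one cycle and its dual are

$$V^{LP}=\max\Big\{r\cdot x:\ x\ge0,\ \sum_jx_{ij}\le\lambda_i,\ \sum_ix_{ij}\le c_j\Big\}=\min_{p\ge0}\ \sum_jc_jp_j+\sum_i\lambda_iv_i(p),\tag{2}$$

where $v_i(p)=\max\{0,\max_j(r_{ij}-p_j)\}$. Let $X^*$ be the set of primal optima. Fix a dual optimum $p$ and put $v_i=v_i(p)$. Every policy satisfies

$$KV^{LP}-V^\pi=K(V^{LP}-r\cdot\bar x)+aT\sum_{ij}h_i\bar B_{ij},\tag{3}$$

$$V^{LP}-r\cdot\bar x=\sum_jp_j\Big(c_j-\sum_i\bar x_{ij}\Big)+\sum_iv_i\Big(\lambda_i-\sum_j\bar x_{ij}\Big)+\sum_{ij}(v_i+p_j-r_{ij})\bar x_{ij}.\tag{4}$$

All terms are nonnegative. We call (3) the *loss*.

An edge is *tight* if $r_{ij}=v_i+p_j$, and a resource is *scarce* if $p_j>0$. In the priority problem, all edges count as tight. For a set $S$ of resources, $\Lambda(S)$ is the sum of $\lambda_i$ over types with a tight edge into $S$. For a set $F$ of tight edges, $S(F)$ is the set of resources it touches, and $\Lambda(F)=\Lambda(S(F))$.

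**Lemma 2.** *If the dual optimum is unique, then:*

1. *$c(S)<\Lambda(S)$ for every nonempty set $S$ of scarce resources;*
2. *for every nonempty $S$, the types with $v_i>0$ whose tight edges all end in $S$ have total mean less than $c(S)$.*

*Otherwise, some dual optimum has a nonempty set $S$ of scarce resources with $\Lambda(S)=c(S)$.*

The proof is in Appendix A. In particular, the dual optimum is unique unless a nonempty sum of the $\lambda_i$ equals a sum of the $c_j$.

## 4. Overview of Algorithms and Main Results

### 4.1. Lanes

Both algorithms divide the slots of a resource into *lanes* with prescribed rates $x_e$ per cycle. Tijdeman (1980) shows that for any probability vector $\omega$, a greedy rule produces a sequence of labels such that, for all $n$ and $e$, the number of labels $e$ among the first $n$ differs from $n\omega_e$ by less than one. We label the slots in this way. The number $s_e(k)$ of slots of lane $e$ in the first $k$ cycles then satisfies

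$$|s_e(k)-kx_e|<1.\tag{5}$$

Hence slot number $\nu$ of the lane lies in cycle $\lceil\nu/x_e\rceil$ or earlier.

Suppose customers *join* lane $e$, meaning that each takes its earliest free slot. Let $Q_e(k)$ be its backlog at time $k$. By (5), the $n$th customer to join in cycle $k+1$ has delay at most

$$(Q_e(k)+n+1)/x_e.\tag{6}$$

If at most $n_k$ customers join in cycle $k$, then (5) and Lindley's formula give $Q_e(k)\le Z_k+2$, where $Z_0=0$ and $Z_{k+1}=(Z_k+n_{k+1}-x_e)^+$.

The **Cascade** algorithm of Section 6 uses $O(\ln(e/\epsilon))$ lanes of geometrically decreasing rates. The **Template** algorithm of Section 7 gives each type its own lane at each scarce resource that serves it, and holds that lane near a target backlog.

### 4.2. Main results

Define
$$f(\sigma)=\sigma\Big(c+\frac1{1-\sigma}\ln\frac{e(1-\sigma)}{\epsilon}\Big),\qquad 0<\sigma\le\rho .$$

**Theorem 1.** *There is a universal constant $C$ such that, in every priority problem and for every $i$:*

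*(a) every booking policy of finite cost has $\liminf_K\,(c\sigma_i+\bar B_{\le i})\ge f(\sigma_i)/C$;*

*(b) Cascade has $c\sigma_i+\bar B_{\le i}\le Cf(\sigma_i)$ for every $K$.*

*Hence the optimal cost is within a factor $C$ of $\sum_i(h_i-h_{i+1})f(\sigma_i)$. Cascade, which uses the weights only through their order, is a $C^2$-approximation.*

**Corollary 1.** *Over all priority problems with load $\rho$, the supremum of the ratio of the optimal booking cost to the optimal waiting-list cost is $\Theta(\ln\frac e{1-\rho})$. Two types suffice for the lower bound.*

*Proof.* We have $f\le f_0\ln(e/\epsilon)$. For the lower bound, take $c=1$, $I=2$ and $\sigma_1=\rho/2$, and let $h_2/h_1\to0$. □

For the matching problem, let $g:[0,1)\to[0,\infty)$ be the inverse of the increasing concave function $z\mapsto z(1-e^{-1/z})$. Then $g$ is increasing and convex, and $g(0)=0$. Let $E_+$ be the set of tight edges into scarce resources. When the dual optimum is unique, define

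$$\Phi=\min\Big\{\sum_{(i,j)\in E_+}h_iq_{ij}:\ x\in X^*,\ q\ge0,\ q(F)\ge g\Big(\frac{x(F)}{\Lambda(F)}\Big)\ \text{ for all }\emptyset\ne F\subseteq E_+\Big\}.\tag{7}$$

By Lemma 2, all arguments of $g$ are at most some $\sigma_{\max}<1$, so the minimum exists. The program has exponentially many constraints in $|E_+|$, but it does not depend on $\gamma$, $T$ or $W$.

**Theorem 2.** *Fix all data of the matching problem except $\gamma$ and $T$. As $\gamma\to\infty$, uniformly in $T\ge1$:*

*(a) If the dual optimum is unique, then*
$$KV^{LP}-V^*=T\big(a\Phi\ln\gamma+O(\ln^{2/3}\gamma)\big),$$
*and the loss of Template satisfies the same formula.*

*(b) Otherwise, $KV^{LP}-V^*=\Theta(T\sqrt\gamma)$.*

For example, take one scarce resource and a unique optimal $x$. Number the tight types $1,\dots,n$ by decreasing weight, put $h_{n+1}=0$, and let $\Lambda$ be their total mean. Convexity of $g$ lets all constraints with $F=\{1,\dots,i\}$ bind at once, so
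$$\Phi=\sum_{i=1}^n(h_i-h_{i+1})\,g\big((x_1+\dots+x_i)/\Lambda\big).$$

**Theorem 3.** *In case (a), a two-phase policy that knows neither $r$ nor $a$ has regret $O(T\ln^{2/3}\gamma+\ln\gamma\,\ln\ln\gamma)$ against the optimal dynamic policy.*

Below, $C$ denotes a constant that may change from line to line. It is universal in the priority problem. In the matching problem it depends on the fixed data, and $\gamma$ is taken large.

## 5. Lower bounds for any booking policy

### 5.1. Waiting and perishing

A policy that serves some customers quickly must keep early slots free, and a lull in demand destroys those slots. Call a slot *lost* if it is not filled through a tight edge. Let $\bar z(S)$ be the expected number of lost slots of $S$ in the first $K$ cycles, divided by $K$.

**Lemma 3.** *For every booking policy, every nonempty set $F$ of tight edges and every integer $1\le n\le K$, with $S=S(F)$,*
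$$n\,\bar z(S)\ \ge\ E\Big(n\bar x(F)-\bar B(F)-\frac{c(S)n^2}{K}-P_{n\Lambda(F)}\Big)^+ .$$

*Proof.* Let window $k$ consist of cycles $k+1,\dots,\min\{k+n,K\}$. Let $M_k$ count the slots of $S$ in this window that are free at time $k$. Each is lost unless it is filled by a customer who arrives in the next $n$ cycles and has a tight edge into $S$. Those arrivals are independent of $\mathcal H_k$. Hence

$$E[\text{lost slots of $S$ in window }k]\ge E(M_k-P_{n\Lambda(S)})^+,\tag{8}$$

where the Poisson variable is independent of $M_k$.

The number of customers served through $F$ in window $k$ is at most $M_k+\sum_{e\in F}B_e(k)$. Cycle $s$ lies in exactly $\min\{n,s\}$ of the windows $k=0,\dots,K-1$. Therefore $\bar M\ge n\bar x(F)-\bar B(F)-c(S)n^2/K$. Average (8) over $k$ and apply Jensen's inequality. □

### 5.2. Proof of Theorem 1(a)

Write $\sigma=\sigma_i$, $\delta=1-\sigma$ and $B=\liminf_K\bar B_{\le i}$.

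Finite cost implies that the expected total backlog at time $K$ is $o(K)$. Otherwise, since it falls by at most $c$ per cycle, its time averages would be unbounded. So types $1,\dots,i$ are served at long-run rate $\sigma c$, and slots perish at rate $\epsilon c$. As $\rho<1$, Lemma 3 gives

$$\epsilon cn\ge E(\sigma cn-B-P_{cn})^+\qquad(n=1,2,\dots).\tag{9}$$

Comparison with the waiting list gives $c\sigma+B\ge f_0(\sigma)/2$.

*Case $\delta\le1/8$.* Put $b=c+B+1/\delta$, so that $b\le4(c\sigma+B)$. Take $n=\lceil b/(c\delta)\rceil$, $\nu=cn$ and $z=\delta^2\nu$. Then $1\le z\le2\delta b$.

By Chebyshev's inequality, $P_{(1-4\delta)\nu}$ lies in $[(1-6\delta)\nu,(1-2\delta)\nu]$ with probability at least $3/4$. For every integer $m$ in this interval,
$$\frac{\Pr(P_\nu=m)}{\Pr(P_{(1-4\delta)\nu}=m)}=e^{-4\delta\nu}(1-4\delta)^{-m}\ge e^{-24z}.$$
Thus $P_\nu\le(1-2\delta)\nu$ with probability at least $\frac34e^{-24z}$. On that event, $\sigma\nu-B-P_\nu\ge\delta\nu-B\ge1/\delta$.

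Now (9) yields $\delta/\epsilon\le\frac43ze^{24z}\le e^{25z}$. Hence
$$\delta^{-1}\ln(e\delta/\epsilon)\le26z/\delta\le208(c\sigma+B),$$
which proves the claim.

*Case $\delta>1/8$.* Here $f(\sigma)\le\sigma(9c+8\ln(1/\epsilon))$, so it suffices to show $c\sigma+B\ge\frac\sigma4\ln(1/\epsilon)$. Let $n=\lfloor\ln(1/\epsilon)/(2c)\rfloor$. The claim is immediate if $n=0$.

Otherwise, call time $k$ *open* if some slot in cycles $k+1,\dots,k+n$ is then free. After an open time, with probability at least $e^{-cn}$ nobody arrives for $n$ cycles, and the slot perishes. The long-run expected fraction of open times is therefore at most
$$\epsilon cn\,e^{cn}\le\epsilon e^{2cn-1}\le 1/e.$$
If time $k$ is not open, every customer arriving in cycle $k+1$ has delay at least $n$. These arrivals are independent of $\mathcal H_k$, so $B\ge\sigma cn/2$. Finally, $c\sigma+B\ge\sigma c(n+1)/2\ge\frac\sigma4\ln(1/\epsilon)$. □

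### 5.3. The lower bound in Theorem 2(a)

Write $L=\ln\gamma$.

**Proposition 1.** *If the dual optimum is unique, every policy has loss at least $T(a\Phi L-C\ln L)$.*

*Proof.* We may assume that the loss is at most $Ta\Phi L$. By (3) and (4), $\bar z(S)\le CL/\gamma$ for every set $S$ of scarce resources.

In a fixed linear program, the distance from a feasible point to the optimal set is at most a constant times its objective gap (Hoffman 1952). So some $x\in X^*$ lies within $CL/\gamma$ of $\bar x$. We claim that every nonempty $F\subseteq E_+$ satisfies

$$\bar B(F)\ge g\big(x(F)/\Lambda(F)\big)L-C\ln L.\tag{10}$$

Given (10), the pair $x$, $q_e=(\bar B_e+C\ln L)/L$ is feasible in (7), and (3) finishes the proof.

To prove (10), put $\Lambda=\Lambda(F)$, $\sigma=x(F)/\Lambda$ and $b=\bar B(F)+2$. We may assume $\sigma>0$. Put $\theta=1/g(\sigma)$, so that $\sigma\theta=1-e^{-\theta}$. We may also assume $\theta b\le L$, since otherwise (10) holds.

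As $\theta\ge1/g(\sigma_{\max})$, the quantity $\theta(\sigma-e^{-\theta})=1-(1+\theta)e^{-\theta}$ is bounded away from zero. Therefore
$$n=\Big\lceil\frac b{\Lambda(\sigma-e^{-\theta})}\Big\rceil\le CL.$$
For large $\gamma$, we have $n\bar x(F)-c(S(F))n^2/K\ge nx(F)-1$. With $\mu=n\Lambda$, Lemma 3 gives
$$\Pr(P_\mu\le\mu\sigma-b)\le CL^2/\gamma.$$

Let $\nu=\mu e^{-\theta}$ and $m=\lfloor\nu\rfloor$. Then $b\le\mu\sigma-\nu\le b+\Lambda$, so $m\le\mu\sigma-b$. Since $m$ is a mode of $P_\nu$ and $\Pr(P_\nu\le2\nu)\ge\frac12$, we have $\Pr(P_\nu=m)\ge1/(4\nu+2)$. Consequently
$$\Pr(P_\mu=m)=\Pr(P_\nu=m)\,e^{-\theta(\mu\sigma-m)}\ge\frac{e^{-\theta(b+\Lambda+1)}}{CL}.$$
Comparing the two bounds gives $\theta(b+\Lambda+1)\ge L-C\ln L$, which implies (10). □

## 6. The Cascade algorithm

### 6.1. Precise steps

Give each type-$i$ customer an independent uniform *mark* in $[\sigma_{i-1},\sigma_i)$, where $\sigma_0=0$. The marks of one cycle form a Poisson process of intensity $c$ on $[0,\rho)$.

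Put $\delta_m=2^{-m}$. Let $M\ge1$ be the least integer with $\epsilon':=\delta_{M+1}\le\epsilon$, so that $\epsilon'\ge\epsilon/4$. Add dummy customers to extend the mark process to $[0,1-\epsilon')$.

For $1\le m\le M+1$, *group $m$* consists of the marks in $[1-2\delta_m,1-\delta_m)$. It has mean $c\delta_m$ per cycle. We create three kinds of lanes:

- Main lanes $m=1,\dots,M$, with cumulative rates $X_m=x_1+\dots+x_m=c(1-\frac34\delta_m)$. Thus $x_m\ge\frac34c\delta_m$.
- A last lane $M+1$, of rate $\frac54c\epsilon'$.
- Reserve lanes $m=1,\dots,M$, of rates $\mu_m=c\epsilon'^2/(4\delta_m)$.

The reserve rates sum to less than $c\epsilon'/4$, so the total rate is less than $c$. The remaining slots stay unused.

For $1\le m\le M$, set
$$t_m=c\delta_m+\frac{16}{\delta_m}\ln\frac{8\delta_m}{\epsilon'},\qquad b_m=\lceil t_m+t_{m-1}\rceil,$$
with $t_0=0$. Let $D_m(k)$ be the number of customers routed to lanes $1,\dots,m$ by time $k$, minus $kX_m$. Put $D_0\equiv0$.

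> **Algorithm 1: Cascade.** For a customer of group $m$ arriving in cycle $k+1$:
>
> 1. Route her to lane $l=m-1$ if $D_{m-1}(k)<0$, and to lane $l=m$ otherwise.
> 2. If $l=M+1$, she joins the last lane.
> 3. Otherwise, if $|D_{l'}(k)|>t_{l'}$ for some $l'\in\{l-1,l\}$, she joins reserve lane $l'$ for one such $l'$. She still counts as routed to lane $l$.
> 4. Otherwise, if she is the $n$th customer ever routed to lane $l$, she receives slot number $n+b_l$ of that lane.

Step 4 is feasible. By time $k$, exactly $kx_l+D_l(k)-D_{l-1}(k)$ customers have been routed to lane $l$. In Step 4 this number is within $b_l$ of $kx_l$. So $n+b_l\ge kx_l+1>s_l(k)$, and the slot has not perished. No slot number is issued twice.

The same count bounds the delay. If she is the $n'$th customer routed to lane $l$ in the current cycle, her delay in Step 4 is at most

$$(2b_l+n')/x_l.\tag{11}$$

### 6.2. The reserve lanes

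Each $D_m$ is by itself a one-dimensional Markov chain. Lanes $1,\dots,m$ receive all of groups $1,\dots,m$, and they receive group $m+1$ exactly when $D_m<0$. This is why the constants do not accumulate across levels.

Fix $m$, and write $\delta=\delta_m$, $\mu=\mu_m$ and $\chi_k=\mathbf 1\{|D_m(k)|>t_m\}$. Let $A_k$ count the arrivals in cycle $k$ from those of groups $m,m+1,m+2$ that exist. Its mean $\alpha$ lies in $[c\delta,2c\delta]$. Only these groups use reserve lane $m$. Its backlog is therefore at most $Z_k+2$, where
$$Z_0=0,\qquad Z_{k+1}=(Z_k+\chi_kA_{k+1}-\mu)^+.$$

**Lemma 4.** *For every $K$, $\ \overline{\chi\,(Z+\alpha+4)}\,/\mu\le4+256/(c\delta^2)$.*

*Proof.* Put $\theta=\delta/8$, $\eta=c\theta^2$, $\Gamma=2e^{3\eta}$ and $G_k=\cosh(\theta D_m(k))$.

Given $\mathcal H_k$, the increment $\xi$ of $D_m$ is a Poisson variable of mean at most $c$, minus a constant. Its mean is $-c\delta/4$ if $D_m(k)\ge0$, and $+c\delta/4$ otherwise. Since $\ln Ee^{\pm\theta\xi}\le\pm\theta E\xi+\eta$ and $\theta|E\xi|=2\eta$,

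$$E[G_{k+1}\mid\mathcal H_k]\le\tfrac12e^{\theta|D_m(k)|-\eta}+\tfrac12e^{-\theta|D_m(k)|+3\eta}\le e^{-\eta}G_k+(1-e^{-\eta})\Gamma.\tag{12}$$

Thus $EG_k\le\Gamma$ for all $k$.

One extra arrival multiplies $G_{k+1}$ by at most $e^\theta\le2$. Apply the identity $E[P_\nu\psi(P_\nu)]=\nu E\psi(P_\nu+1)$ to each group to get $E[A_{k+1}G_{k+1}]\le2\alpha\Gamma$. With $Z_{k+1}\le Z_k+A_{k+1}$ and (12), this gives
$$E[Z_{k+1}G_{k+1}]\le e^{-\eta}E[Z_kG_k]+(1-e^{-\eta})\Gamma\,EZ_k+2\alpha\Gamma .$$
Sum over $k$ and use $1/(1-e^{-\eta})\le1+1/\eta$. We obtain
$$\overline{ZG}\le\Gamma(\bar Z+R),\qquad R=2\alpha(1+1/\eta).$$

Since $\alpha/\mu\le8\delta^2/\epsilon'^2$, the choice of $t_m$ ensures $\cosh(\theta t_m)\ge2\alpha\Gamma/\mu$. Hence $\chi_k\le\mu G_k/(2\alpha\Gamma)$, and

$$\alpha\bar\chi\le\mu/2,\qquad \alpha\,\overline{Z\chi}\le\mu(\bar Z+R)/2.\tag{13}$$

Squaring the recursion for $Z$ and summing gives
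$$2\mu\bar Z\le2\alpha\,\overline{Z\chi}+(\alpha+\alpha^2)\bar\chi+\mu^2.$$
By (13), $\bar Z\le R+(1+\alpha)/2+\mu$. This is at most $2R$, because $\mu\le\alpha$ and $R\ge2\alpha+128$. A second use of (13) bounds the quantity in the lemma by $(3R+\alpha+4)/(2\alpha)\le2R/\alpha=4+4/\eta$. □

### 6.3. Proof of Theorem 1(b)

We bound the expected delay of a customer with mark $s<\rho$ in group $m$, averaged over arrival cycles $1,\dots,K$. By the Mecke formula for Poisson processes, we may treat her as an extra point added to the arrivals of her cycle. The history before that cycle is unaffected. Her rank within any set of groups is at most one plus the number of other arrivals from those groups, whatever the order of arrival.

There are three contributions.

- *Step 4.* By (11), the contribution is at most $\max_l(2b_l+1+2c\delta_l)/x_l$, over main lanes $l\in\{m-1,m\}$.
- *Step 3.* She can use at most three reserve lanes, with indices in $\{m-2,m-1,m\}$. By (6), each contributes at most the quantity bounded in Lemma 4.
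- *Step 2.* The last lane receives at most a Poisson number of customers of mean $\alpha=c\epsilon'$, and has rate $5\alpha/4$. Squaring its Lindley recursion gives $\bar Z\le2+\alpha/8$. By (6), it contributes at most $C(1+1/(c\epsilon'))$, and only when $m=M+1$.

Since $\delta_m<1-s\le2\delta_m$, her mean delay is at most
$$C\Big(1+\frac{\ln(e(1-s)/\epsilon)}{c(1-s)^2}\Big).$$

The backlog summed over the first $K$ times is at most the total delay of the customers who arrive in the first $K$ cycles. Therefore, with $\sigma=\sigma_i$,
$$\bar B_{\le i}\le Cc\sigma+C\int_0^\sigma\frac{\ln(e(1-s)/\epsilon)}{(1-s)^2}\,ds\le Cc\sigma+\frac{C\sigma}{1-\sigma}\Big(1+\ln\frac{e(1-\sigma)}\epsilon\Big)\le Cf(\sigma).\quad\square$$

## 7. Exploitation: the Template algorithm

### 7.1. Precise steps

Assume that the dual optimum is unique, and fix a minimizer $(x,q)$ of (7).

Each edge $e\in E_+$ with $x_e>0$ becomes a *protected lane* of rate $x_e$. It has $q_e>0$. By complementary slackness, these lanes exhaust the scarce resources. Every other resource $j$ is a single *free lane*, for which we set $x_e=c_j$ and $q_e=0$.

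The option set $O_i$ of type $i$ contains all lanes of all resources to which $i$ has a tight edge. If $v_i=0$, it also contains rejection, denoted $0$.

By Lemma 2, there is $\Delta>0$ such that

$$x(F)\le\Lambda(F)-\Delta,\qquad \sum_{i:\,O_i\subseteq F'}\lambda_i\le x(F')-\Delta\tag{14}$$

for all nonempty sets $F$ of protected lanes and $F'$ of lanes. For the second inequality, apply Lemma 2 to the resources whose lanes all lie in $F'$. If there are none, the sum is zero.

Choose $\beta\in(0,1]$ with $\beta\sum_i\lambda_i\le\Delta$ and $\beta q_e\le1$ for all $e$. Define the compact convex set of lane prices
$$U=\Big\{u:\ \sum_eq_eu_e^+\le1,\quad u_e\ge-\beta\text{ for all }e,\quad u_e\le0\text{ on free lanes}\Big\}.$$
Rejection always has price $u_0=0$.

Put $w=L^{1/3}$ and $\bar\ell=L+C_1L^{2/3}$, where $C_1$ is fixed below. The target level and the deficits are
$$\ell_k=\min\{\bar\ell,\ k/w,\ (K-k)/w\},\qquad D_e(k)=q_e\ell_k-Q_e(k)+1+kx_e-s_e(k).$$

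> **Algorithm 2: Template.** In cycle $k+1$:
>
> 1. *Normal mode,* if $\|D(k)\|_\infty\le w$. Send a type-$i$ customer to resource $j$ with probability $x_{ij}/\lambda_i$, and reject her with the remaining probability. She joins her own lane if $j$ is scarce, and the free lane otherwise.
> 2. *Override mode,* otherwise. Let $u$ be the Euclidean projection of $D(k)/w$ onto $U$. A type-$i$ customer takes an option in $O_i$ of highest price.

We run these rules on an unbounded calendar. A customer whose slot is outside the booking window or the horizon is in fact rejected, but her slot still counts as booked in $Q$.

### 7.2. The bounds

Put $m_i(u)=\max_{e\in O_i}u_e$, and define
$$H_0(u)=x\cdot u-\sum_i\lambda_im_i(u),\qquad H(u)=x\cdot u-\sum_i\lambda_i\big(1-e^{-m_i(u)}\big).$$
The next lemma shows that the constraints forced on every policy by Lemma 3 are enough to control the override.

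**Lemma 5.** *For every $u\in U$, $H_0(u)\le-\Delta\|u\|_\infty$ and $H(u)\le0$.*

The proof is in Appendix B.

**Lemma 6.** *There are constants $C$ and $C_2$, independent of $C_1$, such that:*

1. *the expected number of override cycles is at most $CK/w$;*
2. *$E\|D(k)\|_\infty^2\le Cw^2$ for all $k$;*
3. *a protected lane has an unbooked slot in cycle $k$ with probability at most $\exp(Cw-(1-C_2/w)\ell_k)$.*

*Proof.* We use the smoothed support function (Nesterov 2005)
$$\Psi(D)=\max_{u\in U}\big\{u\cdot D-\tfrac w2\|u\|_2^2\big\}\ge0.$$
Its gradient is the maximizer, which is the projection of $D/w$ onto $U$. The gradient is bounded and $(1/w)$-Lipschitz. Write $\Psi_k=\Psi(D(k))$ and $u=\nabla\Psi(D(k))$.

*One step.* In cycle $k+1$, let $N$ be the total number of arrivals, $n_e$ the number who join lane $e$, and $y_e$ the number of its unbooked slots. Then
$$D(k+1)=D(k)+x-n+(\ell_{k+1}-\ell_k)q-y.$$
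If $y_e>0$, then $Q_e(k+1)=0$ and so $D_e(k+1)\ge0$. The maximizer at $D(k+1)$ is nonnegative in such a coordinate, since a negative entry could profitably be replaced by zero. Hence $\Psi(D(k+1))\le\Psi(D(k+1)+y)$. Using $|\ell_{k+1}-\ell_k|\le1/w$, we get

$$\Psi_{k+1}-\Psi_k\le u\cdot(x-n)+C\min\{(1+N)^2/w,\ 1+N\}.\tag{15}$$

*Prices in override mode.* Free lanes have $D_e\le2<w$. So a coordinate $e$ attaining $\|D\|_\infty$ is either negative or protected, and $\beta\,\mathrm{sign}(D_e)\mathbf 1_e\in U$. This gives
$$\tfrac\beta2\|D\|_\infty\le\Psi(D)\le\|u\|_1\|D\|_\infty .$$
Thus $\|u\|_1\ge\beta/2$, and Lemma 5 gives $H_0(u)\le-1/C$. In either mode,

$$\|D(k)\|_\infty\le w+2\Psi_k/\beta.\tag{16}$$

*Claim 1.* In override mode, the conditional mean of $u\cdot(x-n)$ is $H_0(u)$. In normal mode it is at most zero: protected lanes have $En_e=x_e$, and free lanes have $En_e\le x_e$ and $u_e\le0$. Sum (15) over $k$, and use $\Psi_0\le C$ and $\Psi_K\ge0$.

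*Claims 2 and 3.* In override mode, $H(tu)\le tH_0(u)+Ct^2$ for $0\le t\le1$. So $H(t_0u)\le-1/C$ for some constant $t_0\in(0,\frac12]$. The map $t\mapsto H(tu)$ is convex on $[0,1]$, and $H(u)\le0$. Therefore
$$H((1-\kappa)u)\le-\kappa/C\qquad(0\le\kappa\le\tfrac12).$$
For $t\geq 0$, the Poisson generating function gives $E[e^{tu\cdot(x-n)}\mid\mathcal H_k]=e^{H(tu)}$.

Let $G_k=e^{(1-\kappa)\Psi_k}$. Apply $e^z\le1+ze^z$ to the error term in (15). In override mode,
$$\frac{E[G_{k+1}\mid\mathcal H_k]}{G_k}\le e^{-\kappa/C}+\frac CwE\big[(1+N)^2e^{C(1+N)}\big]\le1-\frac1w,$$
provided that $\kappa=C_2/w$ with $C_2$ large.

In normal mode $\Psi_k\le Cw$, so $E[G_{k+1}\mid\mathcal H_k]\le e^{Cw}$. Hence $EG_{k+1}\le(1-1/w)EG_k+e^{Cw}$. After enlarging $C$, we have $EG_k\le e^{Cw}$ for all $k$. Together with (16), this proves claim 2.

If protected lane $e$ has an unbooked slot in cycle $k$, then $D_e(k)\ge q_e\ell_k$. Testing $\mathbf 1_e/q_e\in U$ gives $\Psi_k\ge\ell_k-Cw$. Markov's inequality proves claim 3. □

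### 7.3. The upper bound in Theorem 2(a)

Take $C_1=2C_2+1$. Template uses only tight edges, and by choice it rejects only types with $v_i=0$. By (3) and (4), three sources of loss remain.

*Unbooked scarce slots.* When $\ell_k=\bar\ell$, the probability in claim 3 is at most $1/\gamma$. The other cycles contribute at most $2\sum_{k\ge0}\min\{1,e^{Cw-k/(2w)}\}\le Cw^2$. The total loss is $O(T+w^2)$.

*Slots outside the horizon or window.* Each such customer adds $O(1)$ to the loss. Since $\ell_K=0$, the expected number booked past the horizon is $O(w)$. By (6), exceeding the window requires $\|Q(k)\|_1+N\ge\gamma/C$. The expected number of such customers per cycle is at most
$$C\gamma^{-2}E\big[N(\|Q(k)\|_1+N)^2\big]\le CL^2/\gamma^2.$$
The total loss is $O(w+T)$.

*Delay.* We have $EQ_e(k)\le q_e\bar\ell+Cw$. Customers booked in normal mode sit in their own lanes or in free lanes. Their expected total weighted delay is therefore at most $K(\Phi\bar\ell+Cw)$.

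A customer booked in override mode has delay at most $C(L+\|D(k)\|_\infty+N)$. By claims 1 and 2, these customers add at most $CK(L/w+w)$. Multiplying by $a/\gamma$ gives a delay loss of at most $T(a\Phi L+CL^{2/3})$.

The total loss is thus at most $T(a\Phi L+CL^{2/3})$. With Proposition 1, this proves Theorem 2(a). □

Theorem 2(b) is proved in Appendix C.

## 8. Exploration

Template does not use $a$. It uses $r$ only through the pattern of zeros among the numbers $p_j$, $v_i$ and $v_i+p_j-r_{ij}$. By complementary slackness, this pattern determines $X^*$ and hence (7). Fix one choice of $(x,q,\beta,C_1)$ for each possible pattern.

> **Algorithm 3: Two-phase Template.** Let $n=\lceil L\ln L\rceil$.
>
> 1. Devote $\lceil2n/(1-e^{-\lambda_i})\rceil$ cycles to each edge $(i,j)$ in turn. In each, book the first type-$i$ arrival with $j$ at zero delay, and reject everyone else.
> 2. Estimate $r_{ij}$ by the mean of its first $n$ rewards. Solve the dual in (2) with these estimates.
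> 3. Declare zero each estimated $p_j$, $v_i$ and $v_i+p_j-r_{ij}$ that is below $(\ln L)^{-1/4}$. Run Template for this pattern on the remaining cycles.
>
> If samples are missing or the pattern is not a possible one, reject all later customers.

*Proof of Theorem 3.* Exploration lasts $O(L\ln L)$ cycles and leaves the calendar empty. By Chernoff and normal tail bounds, with probability $1-O(1/\gamma)$ every edge gets $n$ samples and $\|\hat r-r\|_\infty\le C(\ln L)^{-1/2}$.

The dual objective is convex and piecewise linear with a unique minimizer, so it grows at least linearly away from $p$. Replacing $r$ by $\hat r$ changes it uniformly by at most $\sum_i\lambda_i\|\hat r-r\|_\infty$. Hence $\|\hat p-p\|_\infty\le C(\ln L)^{-1/2}$, and Step 3 finds the true pattern for large $\gamma$.

On this event, the bounds of Section 7 apply to the remaining horizon. Off it, the loss is $O(K)$, which adds $O(T)$ in expectation. The total loss is at most $T(a\Phi L+CL^{2/3})+CL\ln L$. Subtracting the bound of Proposition 1 completes the proof. □

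## Appendix A: Proof for Lemma 2

Lowering the prices of a set $S$ of scarce resources by a small $t>0$ changes the dual objective by $t(\Lambda(S)-c(S))$. Raising the prices of any set $S$ by $t$ changes it by $t(c(S)-\lambda')$, where $\lambda'$ is the total mean in claim 2. Uniqueness makes both changes positive.

Now let $p\ne p'$ be dual optima, labeled so that $S=\{j:p_j>p_j'\}$ is nonempty. Take $x\in X^*$, and define tightness with respect to $p$. The resources in $S$ are scarce, so $x$ fills them through tight edges. Thus $c(S)\le\Lambda(S)$.

A type with a tight edge into $S$ has $v_i(p')>v_i(p)\ge0$, so $x$ serves it fully. Any edge $(i,j)$ that it uses is tight for both optima. Hence $p_j-p_j'=v_i(p')-v_i(p)>0$, and $j\in S$. Thus $\Lambda(S)\le c(S)$. □

## Appendix B: Proof for Lemma 5

We have $m_i(u)=m_i(u^+)+m_i(-u^-)$, and at most one of these two terms is nonzero. So $H(u)=H(u^+)+H(-u^-)$, and the same holds for $H_0$.

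*Positive part.* For $t\ge0$, the set $F_t=\{e:u_e>t\}$ contains only protected lanes. We have
$$u^+=\int_0^\infty\mathbf 1_{F_t}\,dt,\qquad m_i(u^+)=\int_0^\infty m_i(\mathbf 1_{F_t})\,dt,\qquad\sum_i\lambda_im_i(\mathbf 1_{F_t})=\Lambda(F_t).$$
By (14), $H_0(u^+)\le-\Delta\|u^+\|_\infty$.

Next, $\int_0^\infty q(F_t)\,dt=q\cdot u^+\le1$. So the pair $(u^+,m(u^+))$ is a convex combination of the origin and the pairs $(\mathbf 1_{F_t},m(\mathbf 1_{F_t}))/q(F_t)$, with weights $q(F_t)\,dt$. The expression defining $H$ is convex in this pair and vanishes at the origin. Therefore
$$H(u^+)\le\int_{\{t:F_t\ne\emptyset\}}\Big[x(F_t)-\Lambda(F_t)\,q(F_t)\big(1-e^{-1/q(F_t)}\big)\Big]dt\le0.$$
The last inequality is exactly the constraint in (7).

*Negative part.* Let $F_t'=\{e:u_e<-t\}$. Then $m_i(-u^-)=-\int_0^\infty\mathbf 1\{O_i\subseteq F_t'\}\,dt$. By (14), $H_0(-u^-)\le-\Delta\|u^-\|_\infty$. Since $e^z\le1+z+z^2$ on $[0,1]$ and $\|u^-\|_\infty\le\beta$,
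$$H(-u^-)\le-\Delta\|u^-\|_\infty+\sum_i\lambda_i\|u^-\|_\infty^2\le0.\quad\square$$

## Appendix C: Proof for Theorem 2(b)

*Upper bound.* Take $x\in X^*$. Send type $i$ to the earliest free slot of resource $j$ with probability $(1-\gamma^{-1/2})x_{ij}/\lambda_i$. Treat slots outside the window or horizon as in Section 7.

The thinning costs $O(K/\sqrt\gamma)$. By Lemma 1, each mean backlog is at most $\sqrt\gamma/2$. So $O(\sqrt\gamma)$ customers in expectation are booked past the horizon, and the others have expected total delay $O(K\sqrt\gamma)$. It follows that both the delay penalty and the expected number who exceed the window are $O(K/\sqrt\gamma)$. The loss is $O(T\sqrt\gamma)$.

*Lower bound.* Choose $p$ and $S$ as in the last part of Lemma 2. Let $Y_k$ be the total backlog and let $n=\lfloor\gamma/2\rfloor$. For $k\le K-n$, the count in (8) satisfies $M_k\ge nc(S)-Y_k$. Since $\Lambda(S)=c(S)$, the expected number of lost slots in window $k$ is at least
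$$E\big(nc(S)-P_{nc(S)}\big)^+-EY_k\ge\sqrt\gamma/C-EY_k,$$
by the central limit theorem. Summing over $k\le K-n$ gives $\gamma\bar z(S)+\bar Y\ge\sqrt\gamma/C$. By (3) and (4), the loss is at least $T(\gamma\bar z(S)+\bar Y)/C\ge T\sqrt\gamma/C$. □
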